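# A SARD THEOREM FOR SECOND-ORDER OPTIMALITY CONDITIONS IN BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimistic bilevel problem in $N$ variables with $C^\infty$ data and subtract a linear term $\langle c,\cdot\rangle$ from the upper-level objective. The lower-level problem and the constraints are not perturbed. We prove that, for all $c$ outside a set of Hausdorff dimension at most $N-1$, every first-order multiplier at every local solution satisfies a strict second-order condition written in the problem data. This covers the multipliers of the value function, $\Psi$- and KKT reformulations, and it needs no convexity, uniqueness or nondegeneracy in the lower level. The condition is also sufficient if the multiplier has the signs of strong stationarity and the lower level satisfies the linear independence constraint qualification. For almost every $c$, its quadratic form is the exact second subderivative at the solution. The bound $N-1$ is optimal. We also give a sharp dimension bound for the nonstrict condition when the data are finitely smooth and the multipliers are basic and of value function or $\Psi$ type.

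**Keywords.** Bilevel optimization; Hausdorff dimension; Partial calmness; Sard theorem; Second-order optimality conditions.

**2020 Mathematics Subject Classification.** 90C46, 90C31, 58K05.

## 1. Introduction

A bilevel program describes a leader whose decision must anticipate the optimal reaction of a follower. We write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $N=n+m$, and we study the problems

$$\min_{z}\ \{F_c(z):=F(z)-\langle c,z\rangle \mid G(z)\le 0,\ y\in S(x)\},\tag{BOP$_c$}$$

where $S(x)$ is the set of global solutions of

$$\min_y\ \{f(x,y)\mid g(x,y)\le 0\}.\tag{$P[x]$}$$

Here $F,f:\mathbb R^N\to\mathbb R$, $G:\mathbb R^N\to\mathbb R^p$ and $g:\mathbb R^N\to\mathbb R^q$. We call $c\in\mathbb R^N$ the *tilt*.

First-order conditions in terms of the data are known for the value function reformulation [28], for the $\Psi$-reformulation [27], and for reformulations that also contain the lower-level KKT system [20, 29]. One would like to take a multiplier from any of these rules and decide local optimality from the Hessian of the corresponding Lagrangian.

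There are two obstacles. First, even in nonlinear programming under the Mangasarian–Fromovitz condition, no single multiplier need satisfy the second-order condition in all critical directions [1]. Second, the constraint $y\in S(x)$ consists of infinitely many inequalities. Their envelope can have curvature that the second derivatives of the data do not show [15].

Dardour, Lafhim and Kalmoun [7] derived primal and dual second-order necessary conditions under partial calmness. Their conditions contain second-order directional derivatives of the value function or of $\Psi$, and their multipliers depend on the direction. For the value function reformulation, they obtain dual conditions when the lower level is convex and satisfies linear independence and second-order sufficiency. They observe that linear duality appears to be unavailable in general [7, Remark 3.2]. Sufficient conditions under lower-level regularity assumptions are given in [18], and generalized equation constraints are treated in [2]. In semi-infinite programming, explicit conditions rest on the reduction approach [12] or on growth assumptions for the inner problem [5].

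Another line of work asks what holds for most problems. Spingarn and Rockafellar [25] perturb both the objective and the constraints of a nonlinear program. The genericity results for bilevel programs in [8, 13, 14, 16] perturb the lower level. This changes the feasible set, and it can destroy features of the model such as symmetries or continua of optimal reactions. Tilting the objective alone suffices for semialgebraic problems, where it produces an active manifold [3, 9]. Smooth bilevel programs have no such structure in general, since they can encode the minimization of any lower semicontinuous function with closed domain [4].

We show that tilting the upper-level objective nevertheless removes both obstacles. For $C^\infty$ data we prove the following.

1. Outside a set of tilts of dimension at most $N-1$, every multiplier at every local solution has a positive definite reduced Hessian (Theorem 4.1).
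2. For the same tilts, one multiplier decides local optimality, provided that it has the signs of strong stationarity and lower-level linear independence holds (Theorem 4.2).
3. For almost every tilt, the reduced Hessian of every multiplier at a local solution equals the second subderivative of the problem. The primal and dual second-order conditions then coincide (Theorem 4.3).

Theorem 5.1 gives a sharp dimension bound for finitely smooth data. These results say nothing about one prescribed tilt, and Example 4.2 shows that the exceptional set cannot be avoided. The existence of multipliers is a separate first-order question, for which we use the known rules.

Tilting does not make the lower level regular, as Example 4.1 shows. The proof instead combines two facts. Minimizers depend monotonically on $c$. Also, up to an error controlled by a lemma of A. P. Morse, the solutions of a smooth stationarity system follow its linearization, even where that linearization is singular.

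Section 2 collects the definitions and tools. Section 3 proves an abstract Sard theorem for second-order conditions, and Section 4 applies it to (BOP$_c$). Section 5 treats finite smoothness.

## 2. Preliminaries

**2.1. Notations and constraint qualifications.** We write $\dim_H$ for Hausdorff dimension, $\mathcal H^N$ for Hausdorff measure, $\delta_M$ for the indicator function of a set $M$, and $B[v]^2=\langle Bv,v\rangle$. Directions are split as $d=(d_x,d_y)$. Let

$$Y(x)=\{y\mid g(x,y)\le0\},\qquad \varphi(x)=\inf_{y\in Y(x)}f(x,y),\qquad \ell(x,y,w)=f(x,y)+w^\top g(x,y),$$

and let $\Lambda(x,y)$ be the set of lower-level KKT multipliers. We put

$$\Omega=\{z\mid G(z)\le0,\ g(z)\le0\},\qquad M=\{z\in\Omega\mid y\in S(x)\}.$$

We use three constraint qualifications.

1. *LLICQ* holds at $(x,y)$ if the vectors $\nabla_yg_j(x,y)$ of the active constraints are linearly independent.
2. *LMFCQ* holds at $(x,y)$ if some $v$ satisfies $\nabla_yg_j(x,y)^\top v<0$ for all active $j$.
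3. *MFCQ* holds at $z\in\Omega$ if some $d$ satisfies $\nabla G_i(z)^\top d<0$ and $\nabla g_j(z)^\top d<0$ for all active $i$ and $j$.

Suppose that $Y$ is locally bounded at $\bar x$, that $S(\bar x)\ne\emptyset$, and that LMFCQ holds on $\{\bar x\}\times S(\bar x)$. By the theorem of Gauvin and Dubeau [11], $\varphi$ is then Lipschitz near $\bar x$, and its Clarke subdifferential satisfies

$$\partial\varphi(\bar x)\subset\operatorname{conv}\{\nabla_x\ell(\bar x,y,w)\mid y\in S(\bar x),\ w\in\Lambda(\bar x,y)\}.\tag{2.1}$$

**2.2. Partial calmness and exact penalization.** We use partial calmness in its exact penalty form [28]. A local solution $\bar z$ is *partially calm* if it is a local minimizer of $F_c+\kappa(f-\varphi)$ on $\Omega$ for some $\kappa>0$.

If $Y$ is locally bounded at $\bar x$, let $Y_0$ be a closed ball whose interior contains $Y(x)$ for all $x$ near $\bar x$. Following [27, 7], put

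$$\Psi(x,y)=\max_{y'\in Y_0}\ \min\{f(x,y)-f(x,y'),\,-g_1(x,y'),\dots,-g_q(x,y')\}.$$

Near $\bar z$ we have $\Psi\ge0$ on $\Omega$ and $\Psi=0$ on $M$. We call $\bar z$ *$\Psi$-partially calm* if it is a local minimizer of $F_c+\kappa\Psi$ on $\Omega$ for some $\kappa>0$.

**2.3. Second subderivatives and reduced Hessians.** Let $\Theta:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be finite at $z$. Its second subderivative for $c$ is

$$\mathrm d^2\Theta(z|c)(d)=\liminf_{t\downarrow0,\ d'\to d}\frac{\Theta(z+td')-\Theta(z)-t\langle c,d'\rangle}{t^2/2}.$$

If this is positive for all $d\ne0$, then $z$ is a local minimizer of $\Theta-\langle c,\cdot\rangle$ with quadratic growth [24, Theorem 13.24]. The vector $c$ is a *proximal subgradient* at $z$ if, for some $C$,

$$\Theta(z')\ge\Theta(z)+\langle c,z'-z\rangle-C|z'-z|^2\quad\text{for all $z'$ near $z$}.$$

Now let $\mathcal L(z,\omega)$ be a $C^s$ function on $\mathbb R^N\times\mathbb R^r$, where $s\ge2$ is an integer. Put

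$$\Sigma=\{\sigma=(z,\omega)\mid\nabla_\omega\mathcal L(\sigma)=0\},\qquad c(\sigma)=\nabla_z\mathcal L(\sigma).$$

At $\sigma\in\Sigma$, consider the linearized system

$$\nabla^2_{\omega z}\mathcal L\,d+\nabla^2_{\omega\omega}\mathcal L\,\eta=0.\tag{2.2}$$

Let $U$ be the subspace of those $d$ for which it has a solution $\eta$, and let

$$T(\sigma)=\{(d,e)\mid \nabla^2\mathcal L(\sigma)(d,\eta)=(e,0)\text{ for some }\eta\}.$$

The *excess* of $\sigma$ is the dimension of $\{\eta\mid\nabla^2\mathcal L(\sigma)(0,\eta)=0\}$.

**Lemma 2.1.** *If $\sigma$ has excess $h$, then the solutions $(d,\eta)$ of (2.2) form a space of dimension $N+h$. There is a symmetric operator $R$ on $U$ such that*

$$T(\sigma)=\{(d,Rd+e)\mid d\in U,\ e\in U^\perp\},$$

*and $\nabla^2\mathcal L(\sigma)[(d,\eta)]^2=R[d]^2$ for every solution of (2.2).*

*Proof.* The transpose of the matrix of (2.2) has a kernel of dimension $h$, which gives the first claim. The solution space maps onto $T(\sigma)$ with a kernel of dimension $h$, so $\dim T(\sigma)=N$.

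By symmetry of the Hessian, $\langle d,e'\rangle=\langle d',e\rangle$ for all $(d,e),(d',e')\in T(\sigma)$. Hence $\{e\mid(0,e)\in T(\sigma)\}$ lies in $U^\perp$, and it equals $U^\perp$ by a dimension count. For $(d,e)\in T(\sigma)$, define $Rd$ as the projection of $e$ onto $U$. Then $R$ is well defined and symmetric, and $\nabla^2\mathcal L[(d,\eta)]^2=\langle d,e\rangle=R[d]^2$. □

The *reduced Hessian* at $\sigma$ is

$$Q_\sigma(d)=\begin{cases}R[d]^2,&d\in U,\\+\infty,&d\notin U.\end{cases}$$

We write $Q_\sigma>0$ if $Q_\sigma(d)>0$ for all $d\ne0$. We call $\sigma$ *nondegenerate* if $R$ is invertible. In that case $T(\sigma)=\{(Ae,e)\mid e\in\mathbb R^N\}$, where $A=A(\sigma)=R^{-1}\Pi_U$ and $\Pi_U$ is the orthogonal projection onto $U$. A nondegenerate point may have positive excess, so the full Hessian may still be singular.

**2.4. Two lemmas on critical sets.** The first lemma is a parametric form of Morse's decomposition [22]; see Moreira [21] for stronger versions. We include the short proof.

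**Lemma 2.2.** *Let $\nu\ge0$ be an integer and let $D\subset\mathbb R^N\times\mathbb R^h$. Then $D$ is a countable union of sets $D_i$ with the following properties.*

*(a) $D_i$ lies in the image of a $C^1$ embedding $\psi_i(c,t)=(c,\tau_i(c,t))$ of an open subset of $\mathbb R^N\times\mathbb R^{h_i}$, where $h_i\le h$.*

*(b) Let $\psi_i(c,t)\in D_i$, and let $u$ be a $C^\nu$ function near this point that vanishes on $D$ there. Then $u(\psi_i(c,t'))=o(|t'-t|^\nu)$ as $t'\to t$.*

*Proof.* We use induction on $\nu+h$. If $\nu=0$ or $h=0$, take the identity map.

Otherwise, let $D'$ be the set of points of $D$ at which some function $u$ as in (b) has $\nabla_\tau u\ne0$, where $\tau$ denotes the last $h$ variables. Near such a point, the implicit function theorem places $D$ in the image of a $C^\nu$ embedding $\chi$ of an open subset of $\mathbb R^N\times\mathbb R^{h-1}$ that preserves $c$. Apply the case $(\nu,h-1)$ to $\chi^{-1}(D)$ and compose with $\chi$. Countably many such neighborhoods cover $D'$.

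Apply the case $(\nu-1,h)$ to $D\setminus D'$. For $u$ as in (b), the function $\nabla_\tau u$ is $C^{\nu-1}$ and vanishes on $D\setminus D'$. Hence $\nabla_\tau u(\psi_i(c,t'))=o(|t'-t|^{\nu-1})$. Integration along the segment from $t$ to $t'$ gives (b). □

From now on, $\Delta$ denotes the value of a quantity at $\sigma'$ minus its value at $\sigma$.

**Lemma 2.3.** *Let $\Gamma$ be a subset of a Euclidean space, let $\nu\ge1$, and let $\zeta:\Gamma\to\mathbb R^N$ and $t:\Gamma\to\mathbb R^h$ be maps. Suppose that every $\sigma\in\Gamma$ admits a nonempty open cone $\mathcal K\subset\mathbb R^N$ such that, for all $\sigma'\in\Gamma$ near $\sigma$,*

$$\Delta\zeta\in\mathcal K\ \Longrightarrow\ |\Delta\zeta|\le|\Delta t|^\nu.$$

*Then $\dim_H\zeta(\Gamma)\le N-1+h/\nu$.*

*Proof.* Shrink each cone to a circular cone from a fixed countable family. We can then split $\Gamma$ into countably many pieces on each of which the cone is fixed, $\zeta$ and $t$ are bounded, and the implication holds for every pair of points.

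Fix a piece, and let $\Pi$ be the projection onto the hyperplane orthogonal to the axis of $\mathcal K$. If $\Delta\zeta\notin\mathcal K\cup(-\mathcal K)$, then $|\Delta\zeta|\le C|\Pi\Delta\zeta|$. Hence every pair satisfies

$$|\Delta\zeta|\le C|\Pi\Delta\zeta|+|\Delta t|^\nu.$$

Divide the range of $\Pi\zeta$ into cubes of side $\varepsilon$ and the range of $t$ into cubes of side $\varepsilon^{1/\nu}$. This covers the image of the piece by $O(\varepsilon^{-(N-1)-h/\nu})$ sets of diameter $O(\varepsilon)$. □

## 3. A Sard Theorem for Second-order Conditions

We keep the notation of Section 2.3. The first step is to compare nearby points of $\Sigma$.

**Lemma 3.1.** *Let $\Sigma_h$ be the set of points of $\Sigma$ with excess $h$.*

*(a) The values $c(\sigma)$ at the degenerate points of $\Sigma_h$ form a set of dimension at most $N-1+(h+1)/(s-1)$.*

*(b) The nondegenerate points of $\Sigma_h$ form a countable union of sets $\Gamma$, each with a map $t:\Gamma\to\mathbb R^h$ such that, for every $\sigma\in\Gamma$,*

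$$\Delta z=A(\sigma)\Delta c+o(|\Delta c|)+o(|\Delta t|^{s-1})\qquad\text{as }\sigma'\to\sigma\text{ in }\Gamma.\tag{3.1}$$

*Proof.* It suffices to work near one point of $\Sigma_h$. Choose $r-h$ components of $\nabla_\omega\mathcal L$ whose gradients are independent there. Their zero set is locally a $C^{s-1}$ manifold $\mathcal M$ of dimension $N+h$ that contains $\Sigma$.

At every nearby $\sigma\in\Sigma_h$, the tangent space of $\mathcal M$ contains the solution space of (2.2). The two spaces have the same dimension, so they are equal. Thus the differential of $(z,c)$ maps this tangent space onto $T(\sigma)$.

(a) At a degenerate point, the map $c:\mathcal M\to\mathbb R^N$ has rank at most $N-1$. For a $C^k$ map on an $l$-dimensional manifold, the image of the set where the rank is at most $j<l$ has dimension at most $j+(l-j)/k$ [10, 3.4.3]. This gives the claim.

(b) Near a nondegenerate point, $c$ is a submersion. Hence $\mathcal M$ has coordinates $(c,\tau)\in\mathbb R^N\times\mathbb R^h$, in which $z=Z(c,\tau)$ is of class $C^{s-1}$. Let $D$ be the set that represents $\Sigma_h$ in these coordinates. Since $T(\sigma)=\{(Ae,e)\}$, we have $\partial_cZ=A$ and $\partial_\tau Z=0$ on $D$.

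Apply Lemma 2.2 with $\nu=s-2$ to $D$ and to the entries of $\partial_\tau Z$. For $\psi_i(c,t)\in D_i$, integration gives

$$Z(\psi_i(c,t'))-Z(\psi_i(c,t))=o(|t'-t|^{s-1}).$$

The map $Z\circ\psi_i$ is $C^1$, and its derivative in $c$ at $(c,t)$ is $A$. Therefore, as $(c',t')\to(c,t)$,

$$Z(\psi_i(c',t'))-Z(\psi_i(c,t'))=A(c'-c)+o(|c'-c|).$$

Adding the two estimates and regarding $\mathbb R^{h_i}$ as a subspace of $\mathbb R^h$ proves (3.1). □

The next theorem is the basis of the paper. It assumes no regularity of $\Theta$ and no relation between $\Theta$ and $\mathcal L$.

**Theorem 3.1.** *Let $\Theta:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be arbitrary, let $\mathcal L$ be of class $C^s$ with $s\ge2$, and let $h\ge0$. Consider the points $\sigma=(z,\omega)\in\Sigma$ of excess at most $h$ with $\Theta(z)<\infty$, and write $c=c(\sigma)$.*

*(a) Take those $\sigma$ for which $z$ is a local minimizer of $\Theta-\langle c,\cdot\rangle$ but $Q_\sigma$ takes a negative value. The corresponding values $c$ form a set of dimension at most*

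$$N-1+\frac h{s-1}.$$

*(b) Let $s-1>h$. Take those $\sigma$ for which $c$ is a proximal subgradient of $\Theta$ at $z$ but $\mathrm d^2\Theta(z|c)\ne Q_\sigma$. The corresponding pairs $(z,c)$ form an $\mathcal H^N$-null set.*

*Proof.* We use Minty's change of variables [19]. For $\lambda>0$, the function $\mathcal L_\lambda=\mathcal L+\frac\lambda2|z|^2$ has the same set $\Sigma$, the same subspaces $U$ and the same excesses as $\mathcal L$. In place of $c$ and $R$ it has

$$\zeta=c+\lambda z\qquad\text{and}\qquad R+\lambda I.$$

Where $R+\lambda I$ is invertible, put $A_\lambda=(R+\lambda I)^{-1}\Pi_U$. Lemma 3.1 splits the set of these points into countably many pieces on which

$$\Delta z=A_\lambda\Delta\zeta+o(|\Delta\zeta|)+o(|\Delta t|^{s-1}).\tag{3.2}$$

**Step 1: Proof of (a).** For each $\sigma$ in (a), there is an open ball $B\ni z$ with rational center and radius on which $z$ minimizes $\Theta-\langle c,\cdot\rangle$. There is also a rational $\lambda>0$ for which $R+\lambda I$ is invertible and has a negative eigenvalue. It therefore suffices to treat a set $\Gamma$ on which $B$, $\lambda$ and the piece in (3.2) are fixed.

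Adding the minimality inequalities of two points of $\Gamma$ gives $\langle\Delta c,\Delta z\rangle\ge0$. Hence

$$\langle\Delta\zeta,\Delta z\rangle\ge0\qquad\text{and}\qquad|\Delta c|\le|\Delta\zeta|.$$

Together with (3.2), the first inequality yields

$$0\le A_\lambda[\Delta\zeta]^2+o(|\Delta\zeta|^2)+|\Delta\zeta|\,o(|\Delta t|^{s-1}).$$

The matrix $A_\lambda$ has a negative eigenvalue, so the open cone $\{v\mid A_\lambda[v]^2<-\varepsilon|v|^2\}$ is nonempty for some $\varepsilon>0$. If $\Delta\zeta$ lies in this cone and $\sigma'$ is close to $\sigma$, the last inequality forces $|\Delta\zeta|\le|\Delta t|^{s-1}$.

Lemma 2.3 now bounds $\dim_H\zeta(\Gamma)$. Since $c$ is a Lipschitz function of $\zeta$ on $\Gamma$, the same bound holds for $c(\Gamma)$.

**Step 2: A convex function for (b).** For each $\sigma$ at which $c$ is a proximal subgradient, there are a rational open ball $B\ni z$ and an integer $\lambda\ge1$ such that $R+\lambda I$ is positive definite and

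$$\Theta(z')\ge\Theta(z)+\langle c,z'-z\rangle-\tfrac{\lambda-1}2|z'-z|^2\qquad(z'\in B).\tag{3.3}$$

Again let $\Gamma$ be a nonempty set on which $B$, $\lambda$ and the piece in (3.2) are fixed. By (3.3), $\langle\Delta\zeta,\Delta z\rangle\ge|\Delta z|^2$ on $\Gamma$. Thus $(z,c)$ is a Lipschitz function of $\zeta$, and we may discard any Lebesgue null set of values $\zeta$.

Put $\Theta_\lambda=\Theta+\frac\lambda2|\cdot|^2$ and

$$\vartheta(\zeta)=\sup_{z'\in B}\{\langle\zeta,z'\rangle-\Theta_\lambda(z')\}.$$

By (3.3), this convex function is finite. For $\sigma\in\Gamma$ the supremum is attained at $z$, so $z\in\partial\vartheta(\zeta)$.

By Alexandrov's theorem [24, Chapter 13], at almost every $\zeta$ the function $\vartheta$ has a second-order expansion and

$$\partial\vartheta(\zeta+v)\subset\nabla\vartheta(\zeta)+\nabla^2\vartheta(\zeta)v+o(|v|)\mathbb B,$$

where $\mathbb B$ is the unit ball. Discard the other values of $\zeta$. Comparison with (3.2) gives

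$$(\nabla^2\vartheta(\zeta)-A_\lambda)\Delta\zeta=o(|\Delta\zeta|)+o(|\Delta t|^{s-1}).$$

At points where $\nabla^2\vartheta(\zeta)\ne A_\lambda$, apply Lemma 2.3 with a cone of the form $\{v\mid |(\nabla^2\vartheta(\zeta)-A_\lambda)v|>\varepsilon|v|\}$. The corresponding values $\zeta$ form a set of dimension less than $N$, and we discard them.

Finally, discard the null set of values at which $\zeta(\Gamma)$ does not have outer density one.

**Step 3: The second subderivative.** The remaining argument is the usual passage to conjugates; compare [23]. Fix a remaining $\sigma$, so that $\nabla^2\vartheta(\zeta)=A_\lambda$. Let $t\downarrow0$, $d'\to d$ and $e'\to e$. By the definition of $\vartheta$,

$$\Theta_\lambda(z+td')\ge\langle\zeta+te',z+td'\rangle-\vartheta(\zeta+te').$$

Expanding $\vartheta$, we obtain

$$\frac{\Theta(z+td')-\Theta(z)-t\langle c,d'\rangle}{t^2/2}\ge2\langle e,d\rangle-A_\lambda[e]^2-\lambda|d|^2+o(1).\tag{3.4}$$

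The supremum of $2\langle e,d\rangle-A_\lambda[e]^2-\lambda|d|^2$ over $e$ is $Q_\sigma(d)$. Hence $\mathrm d^2\Theta(z|c)\ge Q_\sigma$.

For the reverse inequality, let $d\in U$ and $e=(R+\lambda I)d$. By the density property, there are points $\zeta_t=\zeta+te+o(t)$ in $\zeta(\Gamma)$. The corresponding points $z_t\in\partial\vartheta(\zeta_t)$ satisfy $z_t=z+td+o(t)$ and attain the supremum that defines $\vartheta(\zeta_t)$. Along these points (3.4) is an equality, and its right-hand side tends to $Q_\sigma(d)$. □

**Remark 3.1.** Theorem 3.1 applies to any multiplier rule that can be written as stationarity of a smooth function. This includes nonlinear programs without a constraint qualification. It also includes semi-infinite programs with constraints $H(z,y')\le0$ indexed by a manifold, for which one takes $\mathcal L=F(z)+\sum_k\mu_kH(z,y_k)$ in local coordinates.

## 4. Second-order Optimality Conditions via the Value Function, Ψ- and KKT Reformulations

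In this section $F$, $G$, $f$ and $g$ are of class $C^\infty$. A single Lagrangian covers the three reformulations:

$$\begin{aligned}\mathcal L={}&F(z)+\alpha^\top G(z)+\beta^\top g(z)\\&+\sum_{k=1}^K\Big(\mu_k\big(f(x,y)-f(x,y_k)\big)-u_k^\top g(x,y_k)\Big)+\xi^\top\nabla_y\ell(x,y,w).\end{aligned}\tag{4.1}$$

We call the last summand the *KKT term*. A *pattern* specifies the number $K\ge0$, whether the KKT term is present, and which of the scalars $\alpha_i,\beta_j,\mu_k,u_{kj},w_j$ are *free*. The other scalars are set to zero. The variable $\omega$ consists of the free scalars, the points $y_1,\dots,y_K\in\mathbb R^m$ and, if the KKT term is present, $\xi\in\mathbb R^m$. There are countably many patterns.

**Definition 4.1.** A *multiplier* for (BOP$_c$) at $\bar z\in M$ is a pattern together with a value $\omega$ such that

$$\nabla_z\mathcal L(\bar z,\omega)=c,\qquad\nabla_\omega\mathcal L(\bar z,\omega)=0.$$

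We write $Q$ for the reduced Hessian at $(\bar z,\omega)$. The multiplier is *strong* if it satisfies the following conditions.

(S1) For each $k$, we have $y_k\in S(\bar x)$ and $\mu_k>0$. Moreover, LLICQ holds at $(\bar x,y_k)$, and $u_{kj}$ is free for every $j$ active there.

(S2) Every free $\alpha_i$ is positive. Every free $\beta_j$ is positive, except that its sign is arbitrary if the KKT term is present and $w_j>0$.

(S3) If the KKT term is present, then LLICQ holds at $\bar z$, $w\in\Lambda(\bar z)$, and $\xi^\top\nabla_yg_j(\bar z)\ge0$ for all active $j$. The free $w_j$ are exactly those with $j$ active and $\xi^\top\nabla_yg_j(\bar z)=0$.

The equation $\nabla_\omega\mathcal L=0$ expresses complementarity and lower-level stationarity. Thus the stationarity conditions of the combined program in [29] give multipliers. Under LLICQ, strong stationarity gives a strong multiplier.

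Computing $Q$ requires only linear algebra. Suppose, for instance, that there is no KKT term, and put $\ell_k=\mu_kf+u_k^\top g$ and $z_k=(\bar x,y_k)$. Then $d\in U$ if and only if there are $v_k$, $\dot\mu_k$ and $\dot u_{kj}$ such that

$$\begin{aligned}
&\nabla G_i(\bar z)^\top d=0,\quad\nabla g_j(\bar z)^\top d=0&&(\alpha_i,\ \beta_j\text{ free}),\\
&\nabla f(z_k)^\top(d_x,v_k)=\nabla f(\bar z)^\top d&&(\mu_k\text{ free}),\\
&\nabla g_j(z_k)^\top(d_x,v_k)=0&&(u_{kj}\text{ free}),\\
&\nabla^2_{yx}\ell_k(z_k)d_x+\nabla^2_{yy}\ell_k(z_k)v_k+\dot\mu_k\nabla_yf(z_k)+\textstyle\sum_j\dot u_{kj}\nabla_yg_j(z_k)=0&&(1\le k\le K).
\end{aligned}$$

Here a dotted scalar is zero unless the corresponding scalar is free. For any solution of this system,

$$Q(d)=\nabla^2\Big(F+\alpha^\top G+\beta^\top g+\sum_k\mu_kf\Big)(\bar z)[d]^2-\sum_k\nabla^2\ell_k(z_k)[(d_x,v_k)]^2.\tag{4.2}$$

No derivative of $\varphi$ or $\Psi$ appears in this formula.

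The next proposition restates, in our notation, first-order rules that go back to Ye and Zhu [28], Ye [27] and Mirrlees [20].

**Proposition 4.1.** *Let $\bar z$ be a local solution of (BOP$_c$), and let $Y$ be locally bounded at $\bar x$. A multiplier exists in each of the following cases.*

*(a) MFCQ holds at $\bar z$, LMFCQ holds on $\{\bar x\}\times S(\bar x)$, and $\bar z$ is partially calm.*

*(b) MFCQ holds at $\bar z$, and $\bar z$ is $\Psi$-partially calm.*

*(c) LLICQ holds on $\{\bar x\}\times S(\bar x)$, $g(\bar z)<0$, and $\nabla^2_{yy}f(\bar z)$ is nonsingular. Moreover, some $d$ satisfies $\nabla(\nabla_yf)(\bar z)d=0$, $\nabla G_i(\bar z)^\top d<0$ for all active $i$, and*

$$\nabla_xf(\bar z)^\top d_x<\nabla_x\ell(\bar x,y,w)^\top d_x\qquad\text{for all } y\in S(\bar x)\setminus\{\bar y\},\ w\in\Lambda(\bar x,y).$$

*In (a) and (b) no KKT term is needed. The multiplier can be chosen strong in (c), and also in (a) if LLICQ replaces LMFCQ.*

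*Proof.* (a) Apply Clarke's multiplier rule [6, Theorem 6.1.1] to the penalized problem and use (2.1). This gives points $y_k\in S(\bar x)$, weights $\mu_k>0$ with sum $\kappa$, and vectors $u_k\in\mu_k\Lambda(\bar x,y_k)$. Declare free all positive scalars and all $u_{kj}$ with $j$ active at $(\bar x,y_k)$.

(b) The function $-\Psi$ is the value function of the problem of minimizing $t$ subject to

$$f(x,y')-f(x,y)\le t,\qquad g_j(x,y')\le t\quad(1\le j\le q),\qquad y'\in Y_0,\qquad t\le1.$$

At $\bar z$ its solutions are the pairs $(y',0)$ with $y'\in S(\bar x)$. Increasing $t$ shows that the Mangasarian–Fromovitz condition holds at each of them. Apply (2.1) to this problem and argue as in (a). Some $\mu_k$ may now be zero.

(c) Let $\varphi_0$ be the lower-level value function after a small open ball around $\bar y$ has been removed from $Y(x)$. For $x$ near $\bar x$, the ball is feasible and $f(x,\cdot)$ is strictly convex on it. Hence, near $\bar z$, the set $M$ is given by $\nabla_yf=0$, $G\le0$ and $f\le\varphi_0$.

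If $S(\bar x)=\{\bar y\}$, the last inequality is locally redundant. Otherwise (2.1) applies to $\varphi_0$. Clarke's rule gives Fritz John multipliers. If the multiplier of $F_c$ were zero, pairing with $d$ would show that all inequality multipliers vanish. The nonsingularity of $\nabla^2_{yy}f(\bar z)$ would then give $\xi=0$, a contradiction. Declaring the positive scalars free gives a strong multiplier with $w=0$. □

We can now state the dual necessary condition.

**Theorem 4.1.** *For arbitrary $C^\infty$ data, there is a set $E\subset\mathbb R^N$ with $\dim_HE\le N-1$ such that the following holds for every $c\notin E$. Every multiplier for (BOP$_c$) is nondegenerate, and every multiplier at a local solution satisfies*

$$Q(d)>0\qquad\text{for all }d\ne0.$$

*Proof.* Put $\Theta=F+\delta_M$, and fix a pattern and an excess $h$. The exceptional sets in Lemma 3.1(a) and Theorem 3.1(a) do not depend on $s$. Letting $s\to\infty$ shows that both have dimension at most $N-1$.

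Let $E$ be the union of these sets over all patterns and all $h$. For $c\notin E$, the operator $R$ of any multiplier is invertible. At a local solution it is also positive semidefinite, and so it is positive definite. □

**Corollary 4.1.** *Let $c\notin E$, and let $\bar z$ be as in Proposition 4.1(a) or (b). Then $\bar z$ has a multiplier without KKT term. For every such multiplier, the form (4.2) is positive on $U\setminus\{0\}$.*

Compared with [7, Theorems 3.3 and 4.2], this result is restricted to smooth data, MFCQ and $c\notin E$. In return, the multiplier does not depend on the direction. The lower level may be nonconvex and may have infinitely many degenerate solutions. In case (b), LMFCQ is not required either.

We turn to sufficiency. The following estimate holds for every tilt. It adapts the standard argument for sufficient conditions in semi-infinite programming [5].

**Lemma 4.1.** *Let $\omega$ be a strong multiplier at $\bar z\in M$. Then $\mathrm d^2\Theta(\bar z|c)\ge Q$ for $\Theta=F+\delta_M$. If there is no KKT term and $\kappa>\sum_k\mu_k$, the same holds for the function $\Theta$ that equals $F+\kappa(f-\varphi)$ on $\Omega$ and $+\infty$ elsewhere.*

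*Proof.* Let $\Phi(z,\omega)$ be the vector of derivatives of $\mathcal L$ with respect to the free $u_{kj}$ and $w_j$. Its entries are $-g_j(x,y_k)$ and $\xi^\top\nabla_yg_j(z)$. It does not depend on $(u,w)$. By LLICQ, its derivative in $\omega$ at $(\bar z,\omega)$ is onto.

**Step 1.** We claim that, for $(z,\omega')$ near $(\bar z,\omega)$,

$$\Phi(z,\omega')=0\ \Longrightarrow\ \mathcal L(z,\omega')\le\Theta(z).\tag{4.3}$$

Suppose that $\Phi(z,\omega')=0$. By (S1), we have $y_k'\in Y(x)$ and $u_k'^\top g(x,y_k')=0$. For $z\in\Omega$, the sum over $k$ in (4.1) is therefore at most $\sum_k\mu_k'(f(z)-\varphi(x))$. Together with (S2), this proves (4.3) for both choices of $\Theta$ when there is no KKT term.

Now let the KKT term be present, and let $z\in M$ be near $\bar z$. By LLICQ, $z$ has a unique lower-level multiplier $w(z)$, which is close to $w$. Thus $g_j(z)=0$ whenever $w_j>0$, and so $\beta'^\top g(z)\le0$. Moreover,

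$$\xi'^\top\nabla_y\ell(z,w')=\xi'^\top\nabla_yf(z)=-\sum_jw_j(z)\,\xi'^\top\nabla_yg_j(z)\le0.$$

Indeed, only indices active at $\bar z$ contribute to the sum, and for these $\xi'^\top\nabla_yg_j(z)$ is zero or positive by (S3). This proves (4.3). Note also that $\mathcal L(\bar z,\omega)=\Theta(\bar z)$.

**Step 2.** Fix $d$, and call $\eta$ *admissible* if $\nabla\Phi(\bar z,\omega)(d,\eta)=0$. The admissible vectors form a nonempty affine space.

Let $\eta$ be admissible, and let $t\downarrow0$ and $d'\to d$. The implicit function theorem gives $\omega'=\omega+t\eta+o(t)$ with $\Phi(\bar z+td',\omega')=0$. Since $(\bar z,\omega)$ is a critical point of $\mathcal L-\langle c,z\rangle$, Taylor's formula and (4.3) give

$$\mathrm d^2\Theta(\bar z|c)(d)\ge\sup_{\eta\text{ admissible}}\nabla^2\mathcal L[(d,\eta)]^2.$$

If the supremum is infinite, there is nothing more to prove. Otherwise it is attained at some $\eta$, because the function is quadratic. Then, for some vector $\pi$,

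$$\nabla^2_{\omega z}\mathcal L\,d+\nabla^2_{\omega\omega}\mathcal L\,\eta+(\nabla_\omega\Phi)^\top\pi=0.$$

Add $\pi$ to the $(u,w)$-components of $\eta$. By the definition of $\Phi$, the new vector solves (2.2). The quadratic form changes by $2\pi^\top\nabla\Phi(\bar z,\omega)(d,\eta)=0$. Hence the supremum equals $Q(d)$. □

**Theorem 4.2.** *Let $c\notin E$, and let $\omega$ be any strong multiplier at $\bar z\in M$. The following statements are equivalent.*

*(i) $\bar z$ is a local solution of (BOP$_c$).*

*(ii) $Q\ge0$.*

*(iii) $Q>0$.*

*(iv) For some $\varepsilon>0$, we have $F_c(z)\ge F_c(\bar z)+\varepsilon|z-\bar z|^2$ for all $z\in M$ near $\bar z$.*

*If there is no KKT term, these statements also imply that $\bar z$ is partially calm.*

*Proof.* Theorem 4.1 shows that (i) implies (iii) and, by nondegeneracy, that (ii) and (iii) are equivalent. Lemma 4.1 shows that (iii) implies (iv), and also the last assertion. Clearly (iv) implies (i). □

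Combining this theorem with Proposition 4.1(a) gives a characterization in terms of the data alone.

**Corollary 4.2.** *Suppose that $Y$ is locally bounded, that LLICQ holds on the graph of $S$, and that MFCQ holds on $M$. For $c\notin E$, a point of $M$ is a partially calm local solution if and only if it has a strong multiplier without KKT term for which (4.2) is nonnegative on $U$.*

**Remark 4.1.** LLICQ cannot be weakened to LMFCQ in Theorem 4.2. Let $F=0$, and let the follower minimize $y$ subject to $x\le y$ and $-x\le y$. For every $c\in\mathbb R^2$, the origin has a multiplier with $K=1$, $y_1=0$ and $\beta_1,\beta_2,\mu_1,u_{11},u_{12}>0$. For this multiplier $U=\{0\}$. However, the origin is a local solution only if $c_2\le-|c_1|$.

The next theorem identifies the primal and dual conditions. It uses no constraint qualification and no sign condition.

**Theorem 4.3.** *For Lebesgue almost every $c$, the following holds. Let $\bar z\in M$ satisfy, for some $C$,*

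$$F_c(z)\ge F_c(\bar z)-C|z-\bar z|^2\qquad\text{for all $z\in M$ near $\bar z$},$$

*as every local solution does. Then every multiplier at $\bar z$ satisfies*

$$\mathrm d^2(F+\delta_M)(\bar z|c)=Q.$$

*In particular, all multipliers at $\bar z$ have the same reduced Hessian, and statements (i)–(iv) of Theorem 4.2 are equivalent for each of them.*

*Proof.* The hypothesis says that $c$ is a proximal subgradient of $F+\delta_M$ at $\bar z$. Apply Theorem 3.1(b) to every pattern and every excess. The exceptional pairs project onto a Lebesgue null set of tilts, to which we add $E$. The equivalences follow as in Theorem 4.2, with the displayed identity in place of Lemma 4.1. □

**Example 4.1.** We show that the lower level can remain degenerate at the solution for a set of tilts of positive measure.

Let $n=2$ and $m=1$, omit $G$, and take $g(y)=y(y-1)(y-2)(y-3)$. Then $Y(x)=[0,1]\cup[2,3]$ and LLICQ holds. Given a smooth function $H$, choose a smooth $f$ with

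$$f=y\quad\text{for $y$ near }[0,1],\qquad f=x_2-H(x_1,y)\quad\text{for $y$ near }[2,3].$$

Put $V(x_1)=\max_{y\in[2,3]}H(x_1,y)$. Then $\varphi(x)=\min\{0,x_2-V(x_1)\}$, and near $y=0$ the set $M$ is $\{y=0,\ x_2\ge V(x_1)\}$.

Let $\bar z=(\bar x_1,V(\bar x_1),0)$, and let $y_1\in(2,3)$ maximize $H(\bar x_1,\cdot)$. Any $\beta,\mu>0$ then define a strong multiplier for the tilt

$$c=\nabla F(\bar z)+\big(\mu\,\partial_{x_1}H(\bar x_1,y_1),\ -\mu,\ \mu-6\beta\big).\tag{4.4}$$

Now take $F=0$ and $H=x_1y-b(y)$. Here $b$ is smooth, and $b''\ge0$ vanishes exactly on a compact nowhere dense set $D\subset(2,3)$ of positive measure. For $y_1\in D$ and $\bar x_1=b'(y_1)$, the tilts (4.4) fill a set of positive measure.

For each of these tilts, the lower-level solution $y_1$ is degenerate. Since $b''(y_1)=0$, the second-order directional derivative of $\varphi$ at $\bar x$ in the direction $(1,y_1)$ is $-\infty$. So the reduction approach fails, and so does any argument that needs a finite second-order derivative of $\varphi$.

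On the other hand, (2.2) reduces to $d_y=0$, $d_{x_2}=y_1d_{x_1}$ and $d_{x_1}=0$. Hence $U=\{0\}$, and Lemma 4.1 certifies a partially calm solution with quadratic growth.

**Example 4.2.** The bound $N-1$ is optimal, even if only one good multiplier is requested. In the construction above, take

$$F=-x_1^2/8,\qquad H=x_1(y-\tfrac52)^3-(y-\tfrac52)^6.$$

Then $V(x_1)=x_1^2/4$ near $0$. The origin is a partially calm local solution for the two-dimensional family of tilts $c=(0,-\mu,\mu-6\beta)$ with $\mu>1/2$ and $\beta>0$.

We have $S(0)=\{0,5/2\}$. For every multiplier whose points $y_k$ lie in $S(0)$, the pair $d=(1,0,0)$, $\eta=0$ solves (2.2) and gives $Q(d)=-1/4$. This is the envelope effect of [15].

## 5. Second-order Necessary Conditions for Finitely Smooth Data

In this section the multipliers have no KKT term. For a fixed pattern and fixed points $\bar z,y_1,\dots,y_K$, the equations of Definition 4.1 are linear in the free scalars. We call a multiplier *basic* if these equations determine the free scalars uniquely. Passing to a solution with minimal support turns any multiplier into a basic one.

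Let $E_K$ be the set of tilts for which some local solution has a basic multiplier, with at most $K$ points $y_k$, whose reduced Hessian takes a negative value.

**Theorem 5.1.** *Let the data be of class $C^s$ with $s\ge2$, and let $K\ge1$. Then*

$$\dim_HE_K\le N-1+\frac{Km}{s-1}.$$

*If $s-1\ge Km$ and $n=K+1$, this bound cannot be lowered. This remains true if one considers only partially calm solutions and strong multipliers.*

*Proof.* **Step 1: The upper bound.** Suppose that $\nabla^2\mathcal L(0,\eta)=0$ and that the $y_k$-components of $\eta$ vanish. Then the scalar components of $\eta$ solve the homogeneous linear system for the free scalars. For a basic multiplier this gives $\eta=0$. The excess is therefore at most $Km$, and Theorem 3.1(a) applies.

**Step 2: A function with many critical values.** We use a construction of Whitney's type [26]. Fix $0<\theta<1/2$ and $0<\rho<\theta^{s-1}$. Since $s-1\ge m$, we have $\rho<2^{-m}$.

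Let $D\subset[0,1]^m$ be the product Cantor set whose $l$th generation consists of $2^{ml}$ cubes of side $\theta^l$. Label the children $P$ of each cube by $\iota(P)\in\{0,\dots,2^m-1\}$. Let $\chi_P$ be rescaled copies of one bump function with values in $[0,1]$, equal to $1$ near $P$ and with disjoint supports within each generation. Put

$$a=\sum_{l\ge1}\rho^l\sum_{P\text{ of generation }l}\iota(P)\chi_P.$$

The series converges in $C^{s-1}$. We have $|a|<1$, and $\nabla a=0$ on $D$. The image $a(D)$ is self-similar and has dimension

$$\gamma=\frac{m\log2}{\log(1/\rho)}.$$

This number is less than $m/(s-1)$ and can be made arbitrarily close to it.

Let $\phi$ be a smooth compactly supported function with integral $1$, and put

$$H(x_0,y)=x_0\int a(y-x_0v)\phi(v)\,dv.$$

After an integration by parts, each first derivative of $H$ has the form $\int a(y-x_0v)\tilde\phi(v)\,dv$ with a smooth compactly supported $\tilde\phi$. Hence $H\in C^s$. Moreover, $H(0,y)=0$ and $\partial_{x_0}H(0,y)=a(y)$ for all $y$, and $\nabla^2H(0,y)=0$ for $y\in D$.

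**Step 3: The bilevel problem.** Let $x=(x_0,\dots,x_K)$, and let $\chi$ be a smooth cutoff equal to $1$ near $[0,1]^m$. Choose $b_1,\dots,b_K\in\mathbb R^m$ so that the functions $\chi(\cdot-b_k)$ have disjoint supports that avoid $0$. Put

$$f(x,y)=-\sum_{k=1}^K\chi(y-b_k)\big(x_k+H(x_0,y-b_k)\big),\qquad g(y)=|y|^2-L^2,$$

where $L$ is so large that $g<0$ on these supports. Let $F=-x_0^2$, and take the upper-level constraints

$$y\ge0,\qquad x_k+2x_0\le0,\qquad x_k-2x_0\le0\qquad(1\le k\le K).$$

Since $f(0,\cdot)=0$, the origin is feasible and $S(0)=Y(0)$.

Choose $y_k\in b_k+D$ and put $a_k=a(y_k-b_k)$. Choose $\mu\in(0,\infty)^K$ and multipliers $\alpha\in(0,\infty)^m$ for the constraints $y\ge0$, with no other free scalars. This is a basic strong multiplier at the origin for

$$c=\Big(\sum_k\mu_ka_k,\ \mu_1,\dots,\mu_K,\ -\alpha\Big).$$

On $\Omega$ we have $|x_0|\le|x_k|/2$, and therefore

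$$-\langle c,z\rangle\ge\tfrac12\sum_k\mu_k|x_k|+\alpha^\top y\ge\varepsilon|z|$$

for some $\varepsilon>0$. Thus the origin minimizes $F_c$ locally on $\Omega$, so it is a partially calm local solution.

The direction $d_x=(1,-a_1,\dots,-a_K)$, $d_y=0$ solves (2.2) with $\eta=0$ and gives $Q(d)=-2$. Hence $c\in E_K$.

**Step 4: The dimension.** The product $a(D)^K$ has dimension at least $K\gamma$, and $K\gamma<1$. By Marstrand's projection theorem [17, Chapter 9], its image under $(a_k)\mapsto\sum_k\mu_ka_k$ has dimension at least $K\gamma$ for almost every $\mu$.

So the fibers of $E_K$ over a set of positive measure in $\mathbb R^{N-1}$ have dimension at least $K\gamma$. The slicing inequality [17, Theorem 7.7] gives $\dim_HE_K\ge N-1+K\gamma$. Taking $\gamma$ close to $m/(s-1)$ completes the proof. □

## Conclusion

For a bilevel problem with $C^\infty$ data, we showed that every first-order multiplier at a local solution satisfies a strict second-order condition, unless the linear part of the upper-level objective lies in a set of dimension at most $N-1$. For strong multipliers and the same tilts, this condition characterizes local solutions. For almost every tilt, it gives the exact second subderivative. None of these results perturbs the lower level.

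Two questions remain open. The sharpness in Theorem 5.1 concerns the statement about every basic multiplier, and we do not know whether the factor $K$ is needed when only one good multiplier is requested. It would also be useful to find classes of nonsmooth data whose multiplier rules have the smooth form required by Theorem 3.1.

## References

[1] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM J. Optim. 10 (2000), 1116-1135.

[2] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, arXiv:2604.25044, 2026.

[3] J. Bolte, A. Daniilidis, A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011), 55-70.

[4] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372, 2024.

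[5] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] Z. Dardour, L. Lafhim, E. M. Kalmoun, Primal and dual second-order necessary optimality conditions in bilevel programming, J. Appl. Numer. Optim. 6 (2024), 153-175.

[8] S. Dempe, H. Günzel, H. Th. Jongen, On reducibility in bilevel problems, SIAM J. Optim. 20 (2009), 718-727.

[9] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513-534.

[10] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[11] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Program. Stud. 19 (1982), 101-119.

[12] R. Hettich, H. Th. Jongen, Semi-infinite programming: conditions of optimality and applications, in: Optimization Techniques, Part 2, pp. 1-11, Springer, Berlin, 1978.

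[13] X. Jiang, C. He, M. Hong, S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409, 2026.

[14] H. Th. Jongen, V. Shikhman, Bilevel optimization: on the structure of the feasible set, Math. Program. 136 (2012), 65-89.

[15] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems, Math. Program. 41 (1988), 73-96.

[16] R. Ke, W. Yao, J. J. Ye, J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, SIAM J. Optim. 32 (2022), 604-634.

[17] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge, 1995.

[18] P. Mehlitz, A. B. Zemkoho, Sufficient optimality conditions in bilevel programming, Math. Oper. Res. 46 (2021), 1573-1598.

[19] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

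[20] J. A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, Rev. Econ. Stud. 66 (1999), 3-21.

[21] C. G. Moreira, Hausdorff measures and the Morse-Sard theorem, Publ. Mat. 45 (2001), 149-162.

[22] A. P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939), 62-70.

[23] R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985), 167-184.

[24] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[25] J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425-430.

[26] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

[27] J. J. Ye, Constraint qualifications and KKT conditions for bilevel programming problems, Math. Oper. Res. 31 (2006), 811-824.

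[28] J. J. Ye, D. L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9-27.

[29] J. J. Ye, D. L. Zhu, New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches, SIAM J. Optim. 20 (2010), 1885-1905.
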